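# Exact Dependency Thresholds for the Adversarial Robustness of Subnetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A subnetwork is semirobust if some continuation of it is an adversarially robust classifier. Craig, Andle, Nowak and Yasaei Sekeh introduced this notion and estimated experimentally the least dependency between consecutive layers at which a network is robust. We determine this threshold for $N$ Gaussian points in $K$ classes under $\ell_2$ attacks of radius $r$. We measure dependency by the rate at which class-conditional mutual information diverges, which for ReLU layers is an average of Jacobian ranks. For standard Gaussian data with $r^2\gg\log N$, a subnetwork with $o(Nr^2)$ trained bits needs dependency $(2-o(1))r^2$ to support robust accuracy above chance, whatever its width and depth and whatever layers follow it. With probabilistic outputs, the optimal robustness is a staircase $1,\frac12,\frac13,\dots,\frac1K$, which drops to $\frac1m$ at dependency $\frac{m}{m-1}r^2$. An untrained linear projection attains every step. The order $Nr^2$ of the bit budget is also optimal.

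## 1 Introduction

Deep neural networks can be fooled by small perturbations of their inputs [2]. The standard defense, adversarial training [3], is expensive, so one would like to confine it to a small part of the network. Craig et al. [1] proposed a framework for doing so. They call an initial group of layers *semirobust* if the label can be read robustly from its output, and they argue that enough dependency between consecutive layers carries this property through the network. Their Algorithm 1 records the smallest dependency observed among robust networks. They leave open how dependency should be measured and how performance varies with it.

Existing lower bounds address the two ends of a network. The law of robustness [4] bounds the number of parameters behind the final output. Results on robust memorization [5, 6] bound the width of the first layer, using the fact that it begins with a linear map. Neither constrains a wide, deep, nonlinear subnetwork followed by an unrestricted classifier.

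In this paper we find the optimal semirobustness of such a subnetwork as a function of its dependency. For Gaussian data, our results make the following claim precise:

> *Until a subnetwork is large enough to robustly memorize a constant fraction of the data, it is asymptotically no more semirobust than the principal component projection with the same dependency.*

**Contributions.** (1) We **identify a finite form of the dependency** in [1]. It is a local dimension of the subnetwork's output. (2) We **prove a sharp limit on semirobustness** in terms of this dimension, for any number of classes and any covariance. The limit applies at every layer and requires no bound on width or Lipschitz constant. (3) We **give matching constructions**, which show that the thresholds have the correct leading constants and that the cost of evading them has the correct order.

## 2 Subnetwork Robustness

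**Notations.** As in [1], $f^{(j)}$ is the $j$-th layer and $F^{(j)}=f^{(j)}\circ\dots\circ f^{(1)}$. More generally, a subnetwork is any continuous map $F:\mathbb R^d\to\mathbb R^w$, with $w$ arbitrary. We write $|\cdot|$ for the Euclidean norm and $\mathbb B(x,r)$ for the closed ball. The attack radius is $r>0$.

The points $x_1,\dots,x_N$ are drawn independently from $\mathcal N(0,\Sigma)$. Their labels $y_i\in\{1,\dots,K\}$ are fixed in advance, with $N/K$ points in each class, $K\ge2$ and $N\ge K^2$. The task is the uniform distribution on the pairs $(x_i,y_i)$. We scale the eigenvalues of $\Sigma$ so that $1=\lambda_1\ge\dots\ge\lambda_d>0$, and set

$$
r_m(k)=\sqrt{\Big(1-\frac1m\Big)(\lambda_1+\dots+\lambda_k)}.
$$

**Definition 1** (Semirobustness, after [1]). A *head* is any map $G$ from $\mathbb R^w$ to the probability vectors on $\{1,\dots,K\}$. Define

$$
\gamma(F)=\sup_G\ \frac1N\sum_{i=1}^N\ \inf_{|\delta|\le r}G_{y_i}\big(F(x_i+\delta)\big).
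$$

The $i$-th infimum is the *score* of point $i$. Restricting $G$ to one-hot values defines $\gamma_{\rm hard}(F)$.

This is the definition of [1] with one-hot labels and a normalized head. The quantity $\gamma_{\rm hard}(F)$ is the best robust accuracy of any deterministic classifier that begins with $F$. We always have $1/K\le\gamma_{\rm hard}\le\gamma\le1$.

A set of points *collides* under $F$ if the images $F(\mathbb B(x,r))$ of their attack balls have a common element. The scores of colliding points with distinct labels sum to at most one.

**Definition 2** (Dependency). Let $\dim$ denote covering dimension, and put

$$
\dim_zF=\min_{\epsilon>0}\dim F(\mathbb B(z,\epsilon)),\qquad
D(F,x)=\max_{|z-x|<r}\dim_zF,\qquad
\rho(F)=\frac1N\sum_{i=1}^N D(F,x_i).
$$

The number $D(F,x)$ is at most the width $w$. It is also at most the largest number of output neurons that are simultaneously nonzero on the attack ball.

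Craig et al. measure dependency by the class-conditional mutual information between consecutive layers. On our task this is at most $\ln N$ under a deterministic attack. Under a randomized attack it is typically infinite, a known difficulty with deterministic networks [10]. We therefore normalize it as in Rényi's information dimension [9]. The result is exactly $\rho$.

**Theorem 1.** *Suppose the layers are continuous and piecewise linear. Then $D(F^{(j)},x)$ is the largest rank of a linear piece of $F^{(j)}$ that meets the open attack ball around $x$.*

*Let $i$ be uniform, and let $\delta\in\mathbb B(0,r)$ be random, with a law that may depend on $i$. Put $h_j=F^{(j)}(x_i+\delta)$, and let $[\cdot]_\eta$ round each coordinate to a multiple of $\eta$. Then*

$$
\max_{\text{laws of }\delta}\ \limsup_{\eta\to0}\ \frac{I\big(h_{j-1};[h_j]_\eta\mid y_i\big)}{\ln(1/\eta)}=\rho(F^{(j)}).
$$

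All proofs are in the Appendix.

### 2.1 Semirobustness limits

**Non-linear Dependency.** We first bound what any small subnetwork can achieve.

**Assumptions:**

**H1:** The subnetwork is selected, by any procedure, from a family $\mathcal F$ of at most $2^B$ continuous maps. The family is fixed before the data are drawn.

**H2:** The integers $m,k$ satisfy $2\le m\le K$ and $0\le k<d$. Moreover $r\ge r_m(k)+t$, where $t>0$ and $t^2\ge200\big(m\ln N+\ln(k+1)\big)$.

In H1, $B$ counts only the trained bits of the subnetwork. Its untrained weights, its activations and the head are unrestricted.

**Theorem 2.** *Assume H1 and H2, and put $J=200(B+\ln N)/t^2$. With probability at least $1-1/N$, every $F\in\mathcal F$ that has $D(F,x_i)\le k$ for more than $J$ indices $i$ satisfies*

$$
\gamma(F)\le\frac1m+\frac{mJ}{N}.
$$

*When $m=2$, it also satisfies $\gamma_{\rm hard}(F)\le 1/K+2J/N$.*

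Thus low dimension near a small fraction of the points limits robustness on the whole dataset. Theorem 2 rests on the following geometric lemma about a single map.

**Lemma 1.** *Let $m\ge2$, $0\le k<d$, $t\ge10\sqrt{\ln(2m(k+1))}$ and $r\ge r_m(k)+t$. Let $X_1,\dots,X_m$ be independent with law $\mathcal N(0,\Sigma)$. For every continuous $F$, at least one of the following holds:*

$$
\text{(i)}\ \ \mathbb P\big(D(F,X_1)\le k\big)\le e^{-t^2/100};\qquad
\text{(ii)}\ \ \mathbb P\big(X_1,\dots,X_m\text{ do not collide}\big)\le e^{-t^2/100}.
$$

**Intuition:** Take $\Sigma=I$ and suppose first that $F$ has width $k$. Gromov's waist theorem [7] gives one fiber of $F$ within about $\sqrt k$ of most points. This radius is too large, because an attacker may choose a different fiber for each tuple. Given the mean $\bar X$ of the tuple, all $m$ points have the same law $\mathcal N(\bar X,(1-\frac1m)I)$. The waist of this conditional law gives the correct radius $\sqrt{(1-\frac1m)k}$.

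Now let $F$ be wide. Embedding its low-dimensional features in $\mathbb R^{2k+1}$ would lose a factor of two. We instead encode them by $k+1$ numbers which determine the feature, to any desired accuracy, up to $k+1$ candidates. By concentration, a candidate that one point can reach is reached by all the others at a slightly larger radius.

**Linear Dependency.** Let $P_k$ be the orthogonal projection onto the top $k$ eigenvectors of $\Sigma$. It does not depend on the sample, and $\rho(P_k)=k$.

**Theorem 3.** *Let $1\le m<K$, $1\le k\le d$ and $r\le r_{m+1}(k)-3\sqrt{\ln N}$. With probability at least $1-1/N$, some head on $P_k$ gives every point a score of at least $1/m$. For $m=1$ this head is one-hot, so $\gamma_{\rm hard}(P_k)=1$.*

Between the radii $r_m(k)$ and $r_{m+1}(k)$, Theorems 2 and 3 therefore give the same value $1/m$, apart from their stated error terms. This holds for every covariance.

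**Question:** How much does the conclusion owe to the bit budget in H1? We show next that some restriction on size is necessary, and that finite precision is not.

### 2.2 Further Theoretical Insights

Spending $O(r^2)$ bits makes one more point robust without adding any dependency.

**Theorem 4.** *Let $\Sigma=I$, $r^2\ge\ln N$ and $q=\lceil100r^2\rceil\le d$. Fix $T\subseteq\{1,\dots,N\}$. There is a fixed family of at most $2^{q|T|}$ one-hidden-layer ReLU networks that, with probability at least $1-1/N$, contains a scalar map $M$ with*

$$
M\equiv y_i\ \text{ on }\mathbb B(x_i,r)\ \ (i\in T),\qquad M\equiv0\ \text{ on }\mathbb B(x_i,r)\ \ (i\notin T).
$$

Appending $M$ to a subnetwork leaves every $D(F,x_i)$ unchanged. It lets the head raise the scores in $T$ to one while keeping the other scores. Taking all $N$ indices gives $\rho(M)=0$ and $\gamma_{\rm hard}(M)=1$ with $O(Nr^2)$ bits.

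For ReLU subnetworks that are polynomially smaller than the dataset, H1 can be dropped.

**Theorem 5.** *There is an absolute constant $c$ with the following property. Assume H2. Fix a ReLU architecture with $S$ inputs, neurons and parameters in total, and put $\varepsilon=(mS)^cN^{-1/4}$. With probability at least $1-N^{-1/4}$, the following holds simultaneously for all real parameter values. If $D(F,x_i)\le k$ for more than $\varepsilon N$ indices, then*

$$
\gamma(F)\le\frac1m+e^K\varepsilon,
$$

*and, when $m=2$, $\gamma_{\rm hard}(F)\le1/K+K\sqrt\varepsilon$.*

## 3 Thresholds and Analysis

### 3.1 Determining Dependency Thresholds

Fix $K$ and let $\Sigma=I$. Let $r,N\to\infty$ with $\ln N=o(r^2)$ and $d\ge101r^2$. Fix $\alpha>0$ different from each of the numbers $\frac21,\frac32,\dots,\frac K{K-1}$. Let $m$ be the largest integer in $\{1,\dots,K\}$ with $(1-\frac1m)\alpha<1$.

**Corollary 1.** *Each of the following holds with probability tending to one. Implied constants depend only on $\alpha$ and $K$.*

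*(a) Under H1, every $F\in\mathcal F$ with $\rho(F)\le\alpha r^2$ satisfies*

$$
\gamma(F)\le\frac1m+O\Big(\frac{B+\ln N}{Nr^2}\Big).
$$

*(b) For a ReLU architecture of size $S\le N^{1/(8c)}$, every choice of real parameters with $\rho(F)\le\alpha r^2$ satisfies $\gamma(F)\le 1/m+o(1)$.*

*(c) A fixed coordinate projection has $\rho\le\alpha r^2$ and $\gamma\ge1/m$. If $m\ge2$ and $q\le B\le Nq$, with $q$ as in Theorem 4, then some family satisfying H1 contains an $F$ with $\rho(F)\le\alpha r^2$ and*

$$
\gamma(F)\ge\frac1m+\Omega\Big(\frac B{Nr^2}\Big).
$$

*For $\alpha<2$, parts (a) and (b) also hold for $\gamma_{\rm hard}$ with $1/K$ in place of $1/m$. For $\alpha>2$, the projection in (c) has $\gamma_{\rm hard}=1$.*

| Dependency budget $\rho/r^2$ | Optimal $\gamma$ | Optimal $\gamma_{\rm hard}$ |
|---|---|---|
| above $2$ | $1$ | $1$ |
| between $\frac{m+1}{m}$ and $\frac{m}{m-1}$, for $2\le m<K$ | $1/m$ | $1/K$ |
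| below $\frac K{K-1}$ | $1/K$ | $1/K$ |

**Table 1:** Limiting semirobustness of the best subnetwork with $o(Nr^2)$ trained bits.

Without an attack, one input coordinate already distinguishes all $N$ points, and so supports perfect accuracy. The thresholds in Table 1 are entirely a cost of robustness.

### 3.2 Effects of the Data Distribution

Theorem 2 also holds for data $x_i=\Phi(g_i)$, where $g_i\sim\mathcal N(0,\Sigma)$ and $\Phi$ is a fixed 1-Lipschitz map. To see this, apply it to the maps $F\circ\Phi$. Since $\Phi$ sends each ball into a ball of the same radius, $D(F\circ\Phi,g_i)\le D(F,x_i)$. For the same reason, the score of $x_i$ under $F$ is at most the score of $g_i$ under $F\circ\Phi$.

By Caffarelli's contraction theorem [22], every density $e^{-V}$ with $\nabla^2V\succeq I$ is such an image of $\mathcal N(0,I)$.

### 3.3 Additional Considerations

The thresholds are necessary conditions. No amount of dependency is sufficient by itself. Take an identity layer, which is perfectly semirobust in the regime of Section 3.1. Follow it by the layer that replaces each coordinate with its distance to $\epsilon\mathbb Z$, where $\epsilon=r/\sqrt d$. The result has the largest possible dependency, $\rho=d$. Yet every point can be moved to the feature $0$, so $\gamma=1/K$.

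This example does not contradict Theorem 2 of [1], whose assumption A2 separately requires each layer to increase the correlation with the label. It shows that dependency alone cannot replace that assumption.

## 4 Related Work

Bubeck and Sellke [4] show that, in our scaling, fitting $N$ noisy labels with a $1/r$-Lipschitz function takes about $Nr^2$ bounded parameters, up to logarithms. Recent extensions treat two-layer networks with arbitrary weights [15] and log-concave covariates [16]. We borrow their combination of concentration with a union bound over the model family. Our results locate the cost: it must already have been paid by the first layer whose dependency is a constant factor below $2r^2$, however large the remaining layers are.

Egosi, Yehudai and Shamir [5] prove a logarithmic width bound for robust memorization. Kim, Moon and Yun [6] construct a dataset that forces first-layer width at least $\theta^2\min(N-1,d)$, where $\theta$ is the attack radius divided by half the class separation. At the Gaussian separation $\sqrt{2d}$, the expression $\theta^2d$ equals $2r^2$. These bounds need no restriction on size, but they concern a linear first map and perfect accuracy. We obtain the same constant for the rank of any later layer, together with the lower steps of Table 1. Theorem 4 shows that a restriction on size is then unavoidable.

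Yi et al. [13] attribute adversarial fragility to feature compression. Zhu, Zhang and Evans [14] bound the robustness of classifiers on a fixed representation by worst-case mutual information. The use of multiway collisions to bound probabilistic classifiers follows the conflict hypergraphs of Dai et al. [11].

Our topological input is the waist theorem of Gromov [7], in the form due to Akopyan and Karasev [8]. Their Theorem 4.2, applied to the odd map $v\mapsto F(\bar x+v)-F(\bar x-v)$, already gives the two-point collision radius for width $k$ and $\Sigma=I$. Lemma 1 covers any number of points and assumes only a local bound on dimension. Lui et al. [12] earlier applied waist inequalities to dimensionality reduction. The encoding in our proof is a device of Kolmogorov and Ostrand [17], and the idea of mapping a $k$-dimensional space to $\mathbb R^{k+1}$ with few points per fiber goes back to Hurewicz [19].

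## 5 Conclusion

**Discussion.** For Gaussian data we have found the optimal semirobustness of a small subnetwork as a function of its dependency. Training cannot improve on principal components until the subnetwork stores a constant fraction of the bits needed for a fully robust classifier.

The results concern $\ell_2$ attacks on a finite random task, in the regime $r^2\gg\lambda_1\ln N$. They do not predict the numerical values measured in the $\ell_\infty$ experiments of [1].

**Looking ahead.** At distance $t=o(r)$ from a step, our lower bound on the bits needed to improve robustness by a constant is of order $Nt^2$, while Theorem 4 spends order $Nr^2$. The correct cost in this window remains open. It is also open how large the architecture in Theorem 5 may be.

## A Semirobustness Limits

We use the following published results.

**Waist** ([8], Theorem 1.1). Let $Z$ be a Gaussian vector in $\mathbb R^d$ with any mean and with covariance eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$. For every continuous $H:\mathbb R^d\to\mathbb R^\ell$ with $\ell\le d$, there is a value $v$ such that, for all $a>0$,

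$$
\mathbb P\big(\operatorname{dist}(Z,H^{-1}(v))\le a\big)\ \ge\ \mathbb P\Big(\sum_{i\le\ell}\sigma_i^2g_i^2\le a^2\Big),
$$

where the $g_i$ are independent standard Gaussians.

**Concentration** [21]. If $Z$ is Gaussian with covariance $\preceq I$ and $\phi$ is $L$-Lipschitz, then $\operatorname{Var}\phi(Z)\le L^2$. For $u>0$, each of the two events $\pm(\phi(Z)-\mathbb E\phi(Z))\ge Lu$ has probability at most $e^{-u^2/2}$.

**Dimension** [17, 18]. A compact convex set has covering dimension equal to its affine dimension. Closed subsets and finite unions of compact sets of dimension at most $k$ have dimension at most $k$. For each $\eta>0$, a compact metric space of dimension at most $k$ has a finite cover by compact sets of diameter at most $\eta$ that splits into $k+1$ families, each consisting of pairwise disjoint sets.

**VC bounds** [20, 21]. Suppose a parametrized family of sets is defined by a first-order formula over the reals with $\mathrm{poly}(s)$ variables, a bounded number of quantifier alternations, and length and degrees at most $2^{\mathrm{poly}(s)}$. Then it has VC dimension $\mathrm{poly}(s)$. If such a family has VC dimension $V$, the expected largest deviation between true and empirical probabilities on $n$ independent samples is $O(\sqrt{V/n})$.

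### A.1 Proof of Theorem 1

Write $F=F^{(j)}$. Piecewise linearity means that $\mathbb R^d$ is a locally finite union of closed full-dimensional polyhedra, on each of which $F$ is affine. The image of a small ball around $z$ is a finite union of compact convex sets. Their dimensions are the ranks of the pieces containing $z$. This proves the first claim.

Since $[h_j]_\eta$ is a function of $h_{j-1}$, the mutual information equals the conditional entropy of $[h_j]_\eta$ given $y_i$. Conditioning on $i$ instead changes this entropy by at most $\ln N$.

Fix $i$ and put $D_i=D(F,x_i)$. The closed attack ball is covered by the finitely many pieces that meet its interior. Its image therefore meets $O(\eta^{-D_i})$ rounding cells, and the entropy given $i$ is at most $D_i\ln(1/\eta)+O(1)$.

Conversely, choose a small $D_i$-dimensional disc inside the attack ball on which $F$ is affine and injective. Let $x_i+\delta$ be uniform on this disc. Every rounding cell then has probability $O(\eta^{D_i})$, so the entropy is at least $D_i\ln(1/\eta)-O(1)$. Averaging over $i$ completes the proof. ∎

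### A.2 Proof of Lemma 1

Put $u=t/5$ and $a=r_m(k+1)+u$. The hypothesis gives $e^{u^2/4}\ge2m(k+1)\ge4$, and in particular $u>2$. Since $\lambda_{k+1}\le1$,

$$
a\le r_m(k)+1+u<r.
$$

Let $U=\{z:\dim_zF\le k\}$, which is an open set. For $\eta\ge0$ define

$$
R_\eta(\xi_1,\dots,\xi_m)=\min\Big\{\max_i|\xi_i-z_i|\ :\ |F(z_i)-F(z_{i'})|\le\eta\ \text{ for all }i,i'\Big\}.
$$

The constraint set is closed and nonempty, so the minimum exists and $R_\eta$ is 1-Lipschitz. A tuple collides exactly when $R_0\le r$. By taking a convergent subsequence of minimizers, we see that $R_\eta\uparrow R_0$ as $\eta\downarrow0$. Below, $R_\eta$ is evaluated at $(X_1,\dots,X_m)$.

*Step 1: encoding the features.* Fix $\eta>0$ and a compact set $Q\subset U$. Finitely many balls with images of dimension at most $k$ cover $Q$, so $\dim F(Q)\le k$. Cover $F(Q)$ by finite families $\mathcal C_0,\dots,\mathcal C_k$, each consisting of pairwise disjoint compact sets of diameter at most $\eta$.

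By the Tietze extension theorem, there are continuous functions $H_j:\mathbb R^w\to\mathbb R$ that take distinct constant values on the members of $\mathcal C_j$. Set

$$
H=(H_0,\dots,H_k)\circ F:\mathbb R^d\to\mathbb R^{k+1}.
$$

Given $v\in\mathbb R^{k+1}$, let $E_j(v)$ be the preimage under $F$ of the member of $\mathcal C_j$ on which $H_j=v_j$. If there is no such member, let $E_j(v)$ be empty. These sets are closed, and

$$
Q\cap H^{-1}(v)\subseteq\bigcup_{j=0}^kE_j(v),\qquad \operatorname{diam}F(E_j(v))\le\eta. \tag{1}
$$

Indeed, for $z\in Q$ the feature $F(z)$ lies in a member of some $\mathcal C_j$, and the value $H_j(F(z))$ identifies that member.

*Step 2: conditioning on the mean.* Let $\bar X=\frac1m\sum_iX_i$ and $V_i=X_i-\bar X$. The Gaussian vector $(V_1,\dots,V_m)$ is independent of $\bar X$ and has covariance $\preceq I$. Each $V_i$ has law $\mathcal N(0,(1-\frac1m)\Sigma)$.

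Condition on $\bar X=\bar x$, and apply the waist theorem to $H$ and $Z=\bar x+V_1$. The variable $\big((1-\frac1m)\sum_{i\le k+1}\lambda_ig_i^2\big)^{1/2}$ is 1-Lipschitz in $g$ and has mean at most $r_m(k+1)$. Hence there is a value $v$ with

$$
\mathbb P\big(\operatorname{dist}(X_1,H^{-1}(v))>a\ \big|\ \bar X=\bar x\big)\le e^{-u^2/2}. \tag{2}
$$

Take a nonempty $E_j=E_j(v)$ and an index $i\ge2$. The difference $\operatorname{dist}(X_i,E_j)-\operatorname{dist}(X_1,E_j)$ is a $\sqrt2$-Lipschitz function of $(V_1,\dots,V_m)$. Its conditional mean is zero, because $X_i$ and $X_1$ have the same conditional law. Thus

$$
\mathbb P\big(\operatorname{dist}(X_i,E_j)>\operatorname{dist}(X_1,E_j)+\sqrt2\,u\ \big|\ \bar X=\bar x\big)\le e^{-u^2/2}. \tag{3}
$$

There are at most $1+(m-1)(k+1)\le m(k+1)$ events in (2) and (3). Suppose that none occurs and that $\mathbb B(X_1,a)\subseteq Q$. By (1), $X_1$ is within $a$ of some $E_j$. Every $X_i$ is then within $a+\sqrt2u$ of the same $E_j$, so $R_\eta\le a+\sqrt2u$. Consequently the event

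$$
\big\{\mathbb B(X_1,a)\subseteq Q\ \text{ and }\ R_\eta>a+\sqrt2u\big\}
$$

has conditional probability at most $m(k+1)e^{-u^2/2}\le\frac12e^{-u^2/4}$.

This event is Borel and does not involve $v$, so we may integrate over $\bar x$. Now let $\eta\downarrow0$, and then let $Q$ run through a compact exhaustion of $U$. The events increase in both limits, which gives

$$
\mathbb P\big(\mathbb B(X_1,a)\subset U\ \text{ and }\ R_0>a+\sqrt2u\big)\le\tfrac12e^{-u^2/4}. \tag{4}
$$

*Step 3: from some collisions to most.* Suppose (i) fails, so that $\mathbb P(D(F,X_1)\le k)>e^{-u^2/4}$. Since $a<r$, the condition $D(F,X_1)\le k$ implies $\mathbb B(X_1,a)\subset U$. By (4),

$$
\mathbb P\big(R_0\le a+\sqrt2u\big)>\tfrac12e^{-u^2/4}\ge e^{-u^2/2}.
$$

Concentration of the lower tail of $R_0$ now forces

$$
\mathbb ER_0\le a+(1+\sqrt2)u\le r_m(k)+1+(2+\sqrt2)u\le r_m(k)+4u\le r-u,
$$

where we used $u>2$. Concentration of the upper tail gives $\mathbb P(R_0>r)\le e^{-u^2/2}\le e^{-t^2/100}$, which is (ii). ∎

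### A.3 Proof of Theorem 2

Since $2m\le N^m$, H2 implies the hypothesis of Lemma 1. It also gives $N^m\le e^{t^2/200}$. Put $\ell=\lfloor J\rfloor+1$ and fix $F\in\mathcal F$.

If (i) holds, call the sample *bad* for $F$ when $\ell$ of its points satisfy $D(F,x_i)\le k$. Otherwise (ii) holds, and we call the sample bad when it contains $\ell$ pairwise disjoint non-colliding $m$-subsets. Disjoint subsets are independent, so in either case the sample is bad with probability at most

$$
\big(N^me^{-t^2/100}\big)^{\ell}\le e^{-\ell t^2/200}\le e^{-B}/N.
$$

By a union bound, with probability at least $1-1/N$ the sample is bad for no $F\in\mathcal F$.

On this event, let $F$ satisfy $D(F,x_i)\le k$ for more than $J$ indices. Then $F$ must fall under the second case. Remove a maximal disjoint collection of non-colliding $m$-subsets. This removes at most $mJ$ points, and every $m$-subset of the remaining set $W$ collides.

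If $|W|<m$, then $N\le m+mJ$. The bound on $\gamma$ is then trivial, because $N\ge m^2$ gives $1\le1/m+mJ/N$.

Otherwise every subset of $W$ of size at most $m$ collides. Fix a head, with scores $s_i$. Choose $m$ distinct classes uniformly, and one uniform point from each. The scores of the chosen points that lie in $W$ sum to at most one. Each point is chosen with probability $m/N$, so

$$
\frac mN\sum_{i\in W}s_i\le1 .
$$

The removed points add at most $mJ/N$ to the average score. This proves the bound on $\gamma$.

For $m=2$, all pairs in $W$ collide. The points of $W$ that have score one under a one-hot head therefore share a label, and there are at most $N/K$ of them. This proves the bound on $\gamma_{\rm hard}$. ∎

### A.4 Proof of Theorem 3

For $m+1$ of the data points, with mean $\bar x$, put

$$
Y=\Big(\frac1{m+1}\sum_i|P_kx_i-P_k\bar x|^2\Big)^{1/2}.
$$

If these points collide, their projections lie within $r$ of a common point. The mean minimizes the sum of squared distances, so $Y\le r$.

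The function $Y$ is $(m+1)^{-1/2}$-Lipschitz, and $\mathbb EY^2=r_{m+1}(k)^2$. The variance bound gives

$$
\mathbb EY\ge r_{m+1}(k)-1\ge r+2\sqrt{\ln N}.
$$

Hence $\mathbb P(Y\le r)\le N^{-2(m+1)}$. By a union bound, with probability at least $1-1/N$ no $m+1$ data points collide.

Each feature can then be reached from at most $m$ data points. Let the head output the uniform distribution on the labels of those points, and a fixed label if there are none. Every score is at least $1/m$, and for $m=1$ the head is one-hot. ∎

### A.5 Proof of Theorem 4

Let $b_i$ consist of the signs of the first $q$ coordinates of $x_i$, followed by zeros. The variable $\langle b_i,x_i\rangle$ is a $\sqrt q$-Lipschitz function of $x_i$ with mean $q\sqrt{2/\pi}>0.79q$. For $i'\ne i$, the variable $\langle b_i,x_{i'}\rangle$ has law $\mathcal N(0,q)$. Each of the $N^2$ inequalities

$$
\langle b_i,x_i\rangle\ge0.54q,\qquad\langle b_i,x_{i'}\rangle\le0.25q\quad(i'\neq i)
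$$

therefore fails with probability at most $e^{-q/32}\le N^{-3}$.

Suppose they all hold. An attack changes each inner product by at most $r\sqrt q\le0.1q$. Thus $\langle b_i,z\rangle\ge0.44q$ on the $i$-th attack ball, and $\langle b_i,z\rangle\le0.35q$ on every other attack ball. With $\sigma$ denoting the ReLU, the network

$$
M(z)=\sum_{i\in T}y_i\,\frac{\sigma(\langle b_i,z\rangle-0.35q)-\sigma(\langle b_i,z\rangle-0.4q)}{0.05q}
$$

has the required values. It depends on the sample only through $q|T|$ signs. ∎

### A.6 Proof of Theorem 5

Consider the two families of sets

$$
\{x:D(F,x)\le k\}\qquad\text{and}\qquad\{(\xi_1,\dots,\xi_m)\text{ that do not collide under }F\},
$$

indexed by the parameters of $F$.

Collision is an existential statement about the perturbed inputs and the neuron values. By Theorem 1, $D(F,x)>k$ holds exactly when there exist an activation pattern whose linear map has rank greater than $k$ and a ball inside $\mathbb B(x,r)$ all of whose points are consistent with that pattern. Both statements are first-order formulas with $\mathrm{poly}(mS)$ variables, at most one alternation, and length and degrees at most $2^{\mathrm{poly}(mS)}$. Both families therefore have VC dimension $V\le\mathrm{poly}(mS)$.

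For the first family, the expected uniform deviation of empirical frequencies is $O(\sqrt{V/N})$. For the second, the frequency over all $m$-subsets is the average, over orderings of the sample, of the frequency over $\lfloor N/m\rfloor$ disjoint blocks. By Jensen's inequality, its expected uniform deviation is $O(\sqrt{mV/N})$. For a suitable $c$, Markov's inequality shows that both deviations are at most $\varepsilon/2$ with probability at least $1-N^{-1/4}$.

We also have $e^{-t^2/100}\le1/N\le\varepsilon/2$. If $D(F,x_i)\le k$ for more than $\varepsilon N$ indices, then alternative (i) of Lemma 1 is impossible. So (ii) holds, and at most an $\varepsilon$ fraction of the $m$-subsets fail to collide.

At least a $K!/K^K\ge e^{-K}$ fraction of all $m$-subsets have distinct labels. A uniformly chosen subset of this kind thus fails to collide with probability at most $e^K\varepsilon$. Taking the expectation of its total score gives $m\gamma(F)\le1+me^K\varepsilon$.

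Now let $m=2$ and fix a one-hot head. Let $n_1\ge\dots\ge n_K$ be the numbers of points with score one in the $K$ classes. Two such points from different classes cannot collide. For $j\ge2$ this gives $n_j^2\le n_1n_j\le\varepsilon N^2$. Since $n_1\le N/K$, the bound on $\gamma_{\rm hard}$ follows. ∎

### A.7 Proof of Corollary 1

Parts (a) and (b) are trivial for $m=1$. For $m\ge2$, fix $\alpha'$ with $\alpha<\alpha'<m/(m-1)$, and put $k=\lfloor\alpha'r^2\rfloor$. Then $t=r-r_m(k)=\Omega(r)$, so H2 eventually holds.

If $\rho(F)\le\alpha r^2$, Markov's inequality shows that at least $(1-\alpha/\alpha')N$ indices have $D(F,x_i)\le k$. If this number exceeds $J$, Theorem 2 gives (a). If it does not, then $J/N$ is bounded below by a constant and (a) is trivial. Theorem 5 gives (b), because $\varepsilon\to0$. The same argument with $2$ in place of $m$ gives the bounds on $\gamma_{\rm hard}$ for every $\alpha<2$.

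For (c), put $k=\lfloor\min(\alpha,3)r^2\rfloor$. If $m<K$, the choice of $m$ and $\alpha$ gives $r_{m+1}(k)-r=\Omega(r)$. Theorem 3 then provides a head on $P_k$ with all scores at least $1/m$, which is one-hot when $m=1$. If $m=K$, the constant uniform head has these scores.

Finally, append to $P_k$ the map $M$ of Theorem 4 with $|T|=\lfloor B/q\rfloor$. The dependency remains $k$, and for $m\ge2$ the average score becomes at least

$$
\frac1m+\Big(1-\frac1m\Big)\frac{|T|}N\ \ge\ \frac1m+\frac{B}{4Nq}. \qquad ∎
$$
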